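# The Erasure Channel Has the Slowest Decoding Wave for Regular Spatially Coupled Codes Near Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the velocity of the decoding wave of spatially coupled $(\ell,r)$-regular Low-Density Parity-Check codes on Binary Memoryless Symmetric channels of equal capacity. We study density evolution in a capacity-achieving regime: the relative gap to capacity $\delta$ tends to zero, $\ell\gg\ln(1/\delta)$, and the uniform coupling window has width $w\gg\ell/\delta$. In this regime we prove that the velocity, in windows per iteration, is at least $(2-o(1))\delta/\ell$ on every channel. The constant $2$ is attained by the erasure channel and by no other. The fastest channels of entropy $h$ gain a factor of order $\ln(2/h)$. The main tool is an information combining inequality for three channels.

## I. Introduction

Spatially coupled Low-Density Parity-Check (LDPC) codes are universal. With large enough degrees and coupling width, one regular ensemble works close to capacity under Belief Propagation (BP) on all Binary Memoryless Symmetric (BMS) channels of a given capacity [1], [2]. Decoding starts at the boundary and advances along the chain as a *wave*, whose velocity determines the number of iterations. Since the threshold of such a code hardly depends on the type of channel, it is natural to ask whether the velocity does. If so, *which channel is the slowest?*

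For the Binary Erasure Channel (BEC), the existence of the wave and bounds on its velocity are established in [3], [4]. For general BMS channels, El-Khatib and Macris [5], [6] assume that a wave of fixed shape appears and express its velocity as an energy gap divided by an integral over that shape. The shape is not explicit, so the formula does not directly rank the channels. The only such ranking that we know of is due to Aref, Schmalen and ten Brink [4]. They simulate the $(3,6)$ ensemble on three channels, find the BEC to be the *fastest*, and conjecture that their upper bound for the BEC holds for all channels of the same entropy. At these degrees, however, the three channels also have different thresholds.

In this work we show that the BEC is the unique *slowest* channel for regular ensembles that approach capacity. Let $\ell$ be the variable-node degree, $w$ the width of a uniform coupling window, and $\delta$ the gap to capacity divided by the redundancy. Suppose that $\delta\to0$, $\ell\gg\ln(1/\delta)$ and $w\gg\ell/\delta$. Then the velocity on the BEC is asymptotic to $2\delta/\ell$, which is twice the lower bound of [3]. On any other channel it is larger by a factor bounded away from one. We also determine the largest possible factor, up to an absolute constant. It is unbounded at high rates, so no fixed multiple of the BEC velocity is an upper bound for the other channels. We assume neither that a wave of fixed shape exists nor that the uncoupled system has a single nontrivial stable fixed point.

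The extremes of information combining [7], [8] do not give such a comparison, because the BEC is the best channel at variable nodes and the worst at check nodes. We use a continuum limit in which the two kinds of nodes act on the same pair of densities. Their combined effect then has a definite sign.

Section II introduces the system and its limit. Section III states the results, and section IV proves them. Consequences for finite parameters and open questions are discussed in section V.

## II. Density evolution and continuum limit

### A. Preliminaries

A *density* $\mathtt x$ is a symmetric probability measure for a log-likelihood variable $\alpha\in\bar{\mathbb R}$. We write $\circledast$ and $\boxtimes$ for the variable-node and check-node convolutions, and $\Delta_0$ and $\Delta_\infty$ for the useless and perfect densities. The entropy is $H(\mathtt x)=\int\log_2(1+e^{-\alpha})\,d\mathtt x$, the Bhattacharyya parameter is $Z(\mathtt x)=\int e^{-\alpha/2}d\mathtt x$, and the moments are $M_k(\mathtt x)=\int\tanh^{2k}(\alpha/2)\,d\mathtt x$. We write $\mathtt x\preceq\mathtt y$ when $\mathtt y$ is degraded with respect to $\mathtt x$.

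We use the following standard facts [2], [9]. A density is determined by its moments. Under convergence of moments the set of densities is compact, the maps $H,Z,\circledast,\boxtimes$ are continuous, and $\preceq$ is closed. Degradation is preserved by convolutions and mixtures. It increases $H$ and $Z$ and decreases each $M_k$. Moreover,
$$
\begin{gathered}
M_k(\mathtt x\boxtimes\mathtt y)=M_k(\mathtt x)M_k(\mathtt y),\qquad 1-M_1\le H\le Z\le\sqrt{1-M_1},\\
Z(\mathtt x\circledast\mathtt y)=Z(\mathtt x)Z(\mathtt y),\qquad Z(\mathtt x\boxtimes\mathtt y)\le Z(\mathtt x)+Z(\mathtt y).
\end{gathered}\tag{1}
$$
Finally, $H=\sum_{k\ge1}\gamma_k(1-M_k)$, where the numbers $\gamma_k=1/(2k(2k-1)\ln2)\le k^{-2}$ sum to one.

By the duality rule we may define
$$
\begin{aligned}
\langle\mathtt x,\mathtt y\rangle&=H(\mathtt x)-H(\mathtt x\circledast\mathtt y)=H(\mathtt x\boxtimes\mathtt y)-H(\mathtt y)\\
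&=\sum_k\gamma_k(1-M_k(\mathtt x))M_k(\mathtt y).
\end{aligned}\tag{2}
$$
Thus $0\le\langle\mathtt x,\mathtt y\rangle\le H(\mathtt x)M_1(\mathtt y)$. We extend $H$ and this pairing linearly to signed combinations of densities.

The *softness* of a density is $\sigma(\mathtt x)=M_1(\mathtt x)-M_2(\mathtt x)$. It satisfies $0\le\sigma\le1-M_1\le H$, and it vanishes exactly for erasure channels.

### B. Spatially coupled system

Consider the coupled $(\ell,r)$-regular ensemble with a uniform window of width $w$, used on a channel of density $\mathtt c$. For a profile $(\mathtt x_z)_{z\in\mathbb Z}$ of variable-node outputs, set
$$
\begin{aligned}
\mathtt X_z&=\frac1w\sum_{i=0}^{w-1}\mathtt x_{z-i},&\mathtt y_z&=\mathtt X_z^{\boxtimes(r-1)},\\
\mathtt Y_z&=\frac1w\sum_{i=0}^{w-1}\mathtt y_{z+i},&(T\mathtt x)_z&=\mathtt c\circledast\mathtt Y_z^{\circledast(\ell-1)}.
\end{aligned}\tag{3}
$$
The chain is terminated on the left and infinite on the right. Density Evolution (DE) keeps $\mathtt x_z^{(t)}=\Delta_\infty$ for $z<0$. For $z\ge0$ it sets $\mathtt x_z^{(0)}=\mathtt c$ and $\mathtt x_z^{(t+1)}=(T\mathtt x^{(t)})_z$. A profile is *monotone* if $\mathtt x_z\preceq\mathtt x_{z+1}$ for all $z$. The map $T$ preserves both monotonicity and the order between profiles.

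We define the velocity, in windows per iteration, by
$$
v=\sup\Big\{u\ge0:\ \lim_{t\to\infty}H\big(\mathtt x^{(t)}_{\lfloor uwt\rfloor}\big)=0\Big\},\tag{4}
$$
with $\sup\emptyset=0$. When the soliton of [5] appears, $v$ is its velocity.

With the design rate $R=1-\ell/r$, the relative gap to capacity is
$$
\delta=\frac{1-H(\mathtt c)-R}{1-R}=1-\frac r\ell H(\mathtt c).
$$
Let $(\ell,r,w,\mathtt c)$ depend on an index $n$, which we usually omit. We call the sequence *capacity-approaching* if $\mathtt c$ converges to a density $\mathtt c_*$ of entropy $h\in(0,1)$ and
$$
0<\delta\to0,\qquad\frac{\ell}{\ln(1/\delta)}\to\infty,\qquad\frac{w\delta}{\ell}\to\infty.\tag{5}
$$
For example, one may fix the channel and take $\ell\to\infty$, $r=\lceil\ell/h\rceil-2$, $w=\ell^3$. One may also fix the rate and let the noise increase to the Shannon limit.

### C. Continuum limit

We will see that the front of the wave occupies about $w/\ell$ positions, so the appropriate coordinate is $\xi=\ell z/w$. A *limit profile* for $\mathtt c_*$ is a pair of continuous monotone families $\mathtt x(\xi),\mathtt y(\xi)$, $\xi\in\mathbb R$, which satisfy, moment by moment,
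$$
\mathtt x'=\mathtt x-\mathtt x\circledast\mathtt y,\qquad h\,\mathtt y'=\mathtt x\boxtimes\mathtt y-\mathtt y.\tag{6}
$$
The boundary conditions are $\mathtt x(-\infty)=\mathtt y(-\infty)=\Delta_\infty$, $\mathtt x(+\infty)=\mathtt c_*$ and $\mathtt y(+\infty)=\Delta_0$. We also require each $\mathtt x(\xi)$ to have the form $\mathtt c_*\circledast\mathtt e$ for some density $\mathtt e$.

Put $a_k=(1-M_k(\mathtt x))/h$ and $y_k=M_k(\mathtt y)$. The second equation in (6) reads $y_k'=-a_ky_k$. The *friction* of the profile is
$$
D=\sum_k\gamma_k\int_{\mathbb R}a_k\,(-y_k')\,d\xi.\tag{7}
$$
By (2) and (6), both $H(\mathtt x)/h$ and $H(\mathtt y)$ have derivative $\langle\mathtt x,\mathtt y\rangle/h$. They therefore coincide, and their common value $\eta$ increases from $0$ to $1$:
$$
\eta=\sum_k\gamma_ka_k=H(\mathtt y),\qquad\eta'\le\eta.\tag{8}
$$
On the BEC, a solution is given by erasure probabilities $h\eta$ and $\eta$ with $\eta=1/(1+e^{-\xi})$. The same logistic fixed point occurs in the random assignment problem [10].

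## III. Main Results

### A. Extremal channels

**Theorem 1 (slowest channel).** *For every capacity-approaching sequence,*
$$
\liminf\frac{\ell v}{\delta}\ \ge\ 2+10^{-6}\Big(\frac{\sigma(\mathtt c_*)}{h}\Big)^5.
$$
*If $\mathtt c_*$ is a BEC, then $\ell v/\delta\to2$. In particular, the lower limit equals $2$ if and only if $\mathtt c_*$ is a BEC.*

We have not tried to optimize the correction term.

**Theorem 2 (fastest channels).** *Let $\Lambda=\ln(2/h)$. There is an absolute constant $K$ such that the following statements hold along capacity-approaching sequences.*

1. *For every $\mathtt c_*$, $\limsup\ell v/\delta\le K\Lambda$.*
2. *For every $h\in(0,1)$ there is a channel $\mathtt c_*$ of entropy $h$ for which $\liminf\ell v/\delta\ge\Lambda/K$.*
3. *If $\mathtt c_*$ is a Binary Symmetric Channel (BSC) and $h\le1/K$, then $\liminf\ell v/\delta\ge\Lambda/(K\ln\Lambda)$.*

### B. Velocity formula and a three-channel inequality

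Both theorems are obtained by estimating the friction.

**Proposition 3.** *For every capacity-approaching sequence, limit profiles for $\mathtt c_*$ exist, and*
$$
\inf\frac1D\ \le\ \liminf\frac{\ell v}{\delta}\ \le\ \limsup\frac{\ell v}{\delta}\ \le\ \sup\frac1D,
$$
*where the infimum and supremum range over these profiles.*

This is a rigorous counterpart, in the regime (5), of the formula in [5]. Formally, the energy gap of that formula becomes $\delta/r$ and its denominator becomes $hD$.

For three densities, define
$$
G(\mathtt x,\mathtt y,\mathtt s)=H\big((\mathtt x+\mathtt y-\mathtt x\circledast\mathtt y-\mathtt x\boxtimes\mathtt y)\circledast\mathtt s\big).
$$

**Lemma 4.** *All densities $\mathtt x,\mathtt y,\mathtt s$ satisfy*
$$
G(\mathtt x,\mathtt y,\mathtt s)\ \ge\ \tfrac1{30}\,\sigma(\mathtt x)\sigma(\mathtt y)\sigma(\mathtt s).\tag{9}
$$

The map $(\mathtt x,\mathtt y)\mapsto(\mathtt x\boxtimes\mathtt y,\mathtt x\circledast\mathtt y)$ is the polar transform, which conserves the sum of the entropies. The lemma says that this sum can only decrease if each bit is also observed through $\mathtt s$. It is analogous to Arıkan's inequality for the sum of the Bhattacharyya parameters [11].

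## IV. Derivations

### A. Proof of Lemma 4

Both sides of (9) are trilinear and continuous. We may therefore assume that the three densities are BSCs, with $|\tanh(\alpha/2)|$ equal to $x,y,s\in(0,1)$. Then $\mathtt x\circledast\mathtt y$ is a mixture of BSCs with parameters $d_\pm=|x\pm y|/(1\pm xy)$ and weights $(1\pm xy)/2$. By (2),
$$
F(s):=G\ln2=\sum_{k\ge1}\frac{\mu_ks^{2k}}{2k(2k-1)},\qquad
\mu_k=x^{2k}+y^{2k}-(xy)^{2k}-\sum_\pm\frac{1\pm xy}2d_\pm^{2k}.
$$
We have $\mu_0=0$ and $F(0)=F'(0)=0$. Also $F(1)=0$, since $s=1$ corresponds to $\Delta_\infty$.

Put $t=s^2/(1-s^2)$, $q=1-x^2y^2$ and $\tau=(1-x^2)(1-y^2)$. Then $0<\tau\le q\le1$ and $1-d_\pm^2=\tau/(1\pm xy)^2$. Define
$$
\begin{aligned}
Q_1&=(1+t(1-x^2))(1+t(1-y^2))=1+(q+\tau)t+\tau t^2,\\
Q_2&=q^2\prod_\pm(1+t(1-d_\pm^2))=q^2+(4-2q)\tau t+\tau^2t^2.
\end{aligned}
$$
Using $(1-s^2)\sum_{k\ge0}(ds)^{2k}=1/(1+t(1-d^2))$, we obtain
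$$
\begin{aligned}
s^2(1-s^2)F''&=\frac{1-\tau t^2}{Q_1}-\frac1{1+qt}+\frac{\tau t(q+\tau t)}{Q_2}\\
&=\tau t\Big[\frac{q+\tau t}{Q_2}-\frac{1+2t+qt^2}{(1+qt)Q_1}\Big].
\end{aligned}
$$
Let $S=\sigma(\mathtt x)\sigma(\mathtt y)=(1-q)\tau$. Taking a common denominator gives
$$
F''=S(1+t)^2\,\frac{q-\tau\big(3t+(8+q)t^2+(4q+\tau)t^3\big)}{(1+qt)Q_1Q_2}.\tag{10}
$$
The numerator decreases in $t$, so $F$ is first convex and then concave.

The numerator is at least $q(1-3t-9t^2-5t^3)=q(1-5t)(1+t)^2$, and the denominator is at most $q^2(1+t)^5$. Hence, for $s\le s_0=1/\sqrt6$,
$$
F''\ge S\,\frac{1-5t}{1+t}=S(1-6s^2),\qquad\text{so}\qquad F\ge\tfrac12Ss^2(1-s^2).
$$
For $s\ge s_0$ we have $F(s)\ge(1-s)F(s_0)$. Indeed, $F$ increases on its convex part, and on its concave part it lies above the chord ending at $F(1)=0$. Since $F(s_0)\ge5S/72$ and $1-s\ge s^2(1-s^2)/2$, we get $F\ge\frac5{144}S\sigma(\mathtt s)$ in both ranges. This implies (9). ∎

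### B. Proof of Theorem 1

Consider any limit profile. Integration by parts in (7), followed by the first equation in (6), gives
$$
D=\sum_k\gamma_k\int a_k'y_k\,d\xi=\frac1h\int\langle\mathtt x-\mathtt x\circledast\mathtt y,\mathtt y\rangle\,d\xi.
$$
The corresponding check-node expression does not depend on the channel:
$$
\frac1h\int\langle\mathtt x\boxtimes\mathtt y-\mathtt y,\mathtt y\rangle\,d\xi=\sum_k\gamma_k\int(-y_k')y_k\,d\xi=\frac12.
$$
Subtracting and using (2), we find
$$
D=\frac12-\frac1h\int_{\mathbb R}G(\mathtt x,\mathtt y,\mathtt y)\,d\xi.\tag{11}
$$
Lemma 4 now shows that $D\le1/2$.

*The erasure channel.* For a fixed density $\mathtt s$, equation (6) shows that $G(\mathtt x,\mathtt y,\mathtt s)$ is the derivative of $H((\mathtt x-h\mathtt y)\circledast\mathtt s)$. Hence
$$
\int_{\mathbb R} G(\mathtt x,\mathtt y,\mathtt s)\,d\xi=H(\mathtt c_*\circledast\mathtt s)-hH(\mathtt s).
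$$
If $\mathtt c_*$ is a BEC, the right side is zero. The integrand is continuous and nonnegative, so it vanishes for every $\xi$ and every $\mathtt s$. By (11), every limit profile has $D=1/2$.

*Other channels.* Let $\theta=\sigma(\mathtt c_*)/h\in(0,1]$ and $g=a_2-a_1=\sigma(\mathtt x)/h\ge0$. By monotonicity and (8),
$$
\gamma_2\big(a_2(+\infty)-a_2\big)\le1-\eta\le y_1.
$$
Since $1/\gamma_2<9$, it follows that $g\ge\theta-9y_1$. Choose the origin so that $y_1(0)=\theta/18$. For $\xi\ge0$ we then have $g\ge\theta/2$. Because $a_1\le1$, we also have
$$
\sigma(\mathtt y)=y_1\Big(1-e^{-\int_{-\infty}^\xi g}\Big)\ge\frac\theta{18}e^{-\xi}\big(1-e^{-\theta\xi/2}\big).
$$
Now
$$
\int_0^\infty e^{-2\xi}(1-e^{-\theta\xi/2})^2d\xi=\frac{\theta^2}{2(2+\theta)(4+\theta)}\ge\frac{\theta^2}{30}.
$$
Thus (9) and (11) give
$$
\frac12-D\ge\frac1{30}\cdot\frac\theta2\cdot\frac{\theta^2}{324}\cdot\frac{\theta^2}{30}\ge10^{-6}\theta^5.
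$$
The theorem follows from Proposition 3. ∎

### C. Proof of Theorem 2

All implied constants in this subsection are absolute. The quantity $a_k$ is nondecreasing in $k$ and in $\xi$ and is at most $1/h$, while $a_k/k$ is nonincreasing in $k$. Split the sum $\eta=\sum_j\gamma_ja_j$ at $j=k$ and at $j=\lceil4/h^2\rceil$. This gives, for every $k\ge1$,
$$
\eta\le(1+\ln k)\,a_1+3\Lambda\frac{a_k}k+\frac h4.\tag{12}
$$

*Upper bound.* At the point where $y_1=1/2$ we have $\eta\ge1/2$. There, (12) with $k=1$ gives $a_1\ge1/(4+12\Lambda)$. Keep only $k=1$ and the half-line to the right of this point in (7). We get $D\ge\gamma_1/(8+24\Lambda)$, which proves statement 1.

*An estimate for the lower bounds.* By Theorem 1 it is enough to treat small $h$. Let $k_0=\lceil\Lambda^3\rceil$. At any point where
$$
\eta\ge1/\Lambda\qquad\text{and}\qquad(1+\ln k_0)\,a_1\le\eta/4,\tag{13}
$$
inequality (12) gives $a_k\ge k\eta/(6\Lambda)$ for all $k\le k_0$.

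Suppose that (13) holds at $\xi_0$. Then $a_{k_0}(\xi_0)\ge\Lambda/6$, so $y_k(\xi_0+1)\le e^{-\Lambda/6}$ for $k\ge k_0$. The part of (7) to the left of $\xi_0+1$ is at most $\eta(\xi_0+1)$, which is at most $3\eta(\xi_0)$ by (8). To the right of $\xi_0+1$, the terms with $k>k_0$ contribute at most $e^{-\Lambda/6}$. Since $\gamma_ka_k\le a_1/k$,
$$
D\le3\eta(\xi_0)+e^{-\Lambda/6}+\sum_{k\le k_0}\frac1k\int_{\xi_0}^\infty a_1(-y_k')\,d\xi.\tag{14}
$$

*The BSC.* The crossover probability $p$ satisfies $p\le h/2$ and $h\ge p\ln(1/p)$. Hence $a_1\le4p/h\le4/\Lambda$. Choose $\xi_0$ with $\eta(\xi_0)=16(1+\ln k_0)/\Lambda$. Then (13) holds, and (14) gives $D=O(\ln\Lambda/\Lambda)$. This proves statement 3.

*A channel of maximal order.* Let $\mathtt c_*$ have Lebesgue density $\nu\max(1,e^\alpha)$ on $[-B,B]$, where $\nu=1/(e^B+B-1)$. Its entropy is continuous in $B$, with limits $1$ and $0$, so we can choose $B$ to make it equal to $h$. The negative half-line gives $h\ge\nu B^2/2$. For small $h$ the number $B$ is large, so $h\ge2e^{-B}$. Thus $B\ge\Lambda$ and $\nu/h\le2/\Lambda^2$.

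Every density $\mathtt e$ satisfies $\int e^{-\alpha}d\mathtt e\le1$. Hence $\mathtt x=\mathtt c_*\circledast\mathtt e$ has Lebesgue density at most $2\nu$ on $(-\infty,0]$. If $P$ is the mass of this half-line, then $H(\mathtt x)\ge\int_{\alpha<0}|\alpha|\,d\mathtt x\ge P^2/(4\nu)$. Also $1-M_1(\mathtt x)\le4P$. Together these give
$$
a_1\le12\sqrt\eta/\Lambda.
$$

Choose $\xi_0$ with $\eta(\xi_0)=1/\Lambda$. For small $h$, condition (13) holds on all of $[\xi_0,\infty)$. The function $b=1-y_1$ satisfies $b\le\eta\le\sqrt b$ and $b'\le12/\Lambda$. On this half-line, therefore, $a_k\ge kbb'/72$ for $k\le k_0$. Integration gives
$$
y_k\le\exp\big(-k(\eta^4-\Lambda^{-2})/144\big).
$$
For $2\le k\le k_0$, split the integral in (14) at the point where $\eta=k^{-1/8}$. At that point $\eta^4\ge2\Lambda^{-2}$, and so
$$
\int_{\xi_0}^\infty a_1(-y_k')\,d\xi\le\frac{12}\Lambda\Big(k^{-1/16}+e^{-\sqrt k/288}\Big).
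$$
This bound also holds for $k=1$. The resulting series in (14) converges, so $D=O(1/\Lambda)$. This proves statement 2. ∎

### D. Proof of Proposition 3

We compare DE with fixed points in a moving frame, an idea that goes back to Weinberger [12]. The balance equation in step 3 is a form of the potential arguments of [2], [3].

Fix $\kappa>0$ and let $m=\lceil\kappa\delta w/\ell\rceil$. By (5), $m\ell/(w\delta)\to\kappa$. We take $n$ large, so that in particular $m\le w/\ell$. Constants $C$ depend only on $h$.

**1) Fixed points in the moving frame.** For every $N\ge1$ there is a monotone profile with
$$
\mathtt x_z=\begin{cases}\Delta_\infty,&z<0,\\ \mathtt u_z,&0\le z<N,\\ \mathtt c,&z\ge N,\end{cases}\qquad\text{where }\ \mathtt u_z=(T\mathtt x)_{z+m}\ \text{ for all }z.\tag{15}
$$
To construct it, start with $\Delta_\infty$ on $0\le z<N$ and iterate (15). The iterates are monotone profiles that increase in the order $\preceq$, so they converge.

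For any monotone profile and $j\ge0$, (1) gives
$$
M_1(\mathtt y_{z+j})\le\big(1-Z(\mathtt x_z)^2\min(j,w)/w\big)^{r-1}.\tag{16}
$$
Define the front $z_*=\min\{z:Z(\mathtt y_z)>1/2\}$. Taking $z=N$ in (16) shows that $0\le z_*\le N+Cw/\ell$.

**2) The front is narrow.** We claim that, for all $N$ and all $j\ge0$,
$$
H(\mathtt x_{z_*-j}),\ H(\mathtt u_{z_*-j}),\ M_1(\mathtt y_{z_*+j})\ \le\ C\exp\Big(-\frac{\ell\min(j,w)}{Cw}\Big).\tag{17}
$$
At least $\min(j,w)-m$ of the check densities entering $\mathtt u_{z_*-j}$ have $Z\le1/2$. This proves the bound for $\mathtt u$. The bound for $\mathtt x$ follows because $\mathtt x_z\preceq\mathtt u_z$ for $z<N$ and $z_*\le N+Cw/\ell$.

By (16), it remains to show that $Z(\mathtt x_{z_*})\ge1/C$. This is clear if $z_*\ge N$. Otherwise $\mathtt x_{z_*}=\mathtt u_{z_*}$ and
$$
\frac12<Z(\mathtt y_{z_*})\le\frac rw\sum_{j=0}^{w-1}Z(\mathtt u_{z_*-j}).\tag{18}
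$$
We must have $Z(\mathtt y_z)\ge3/4$ for $z\ge z_*+w/2$. If not, then $Z(\mathtt Y_{z_*+m})\le15/16$, and the right side of (18) is at most $r(15/16)^{\ell-1}\to0$. Consequently, for $z_*-w/2\le z<z_*$,
$$
Z(\mathtt Y_{z+1})-Z(\mathtt Y_z)=\frac{Z(\mathtt y_{z+w})-Z(\mathtt y_z)}w\ge\frac1{4w}.
$$
It follows that $Z(\mathtt u_{z_*-j})\le Z(\mathtt u_{z_*})e^{-(\ell-1)(j-m)/(4w)}$ for $0\le j\le w/2$. By monotonicity these terms make up at least half of the sum in (18). Hence $1/2\le CZ(\mathtt u_{z_*})$, which proves (17).

**3) A balance equation.** Put $\hat{\mathtt u}_z=\mathtt c\circledast\mathtt Y_{z+m}^{\circledast\ell}$. Factoring differences of powers gives
$$
\mathtt X_z^{\boxtimes r}-\mathtt X_{z-1}^{\boxtimes r}=\frac rw(\mathtt x_z-\mathtt x_{z-w})\boxtimes\tilde{\mathtt y}_z,\tag{19}
$$
$$
\hat{\mathtt u}_{z+1}-\hat{\mathtt u}_z=\frac\ell w\,\tilde{\mathtt u}_z\circledast(\mathtt y_{z+m+w}-\mathtt y_{z+m}).\tag{20}
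$$
Here $\tilde{\mathtt y}_z$ and $\tilde{\mathtt u}_z$ are averages of mixed products, so $\mathtt y_{z-1}\preceq\tilde{\mathtt y}_z\preceq\mathtt y_z$ and $\mathtt u_z\preceq\tilde{\mathtt u}_z\preceq\mathtt u_{z+1}$.

Apply $H$ and sum over $I=\{z:|z-z_*|\le w/2\}$. By (5), both $\ell/w$ and $\ell e^{-\ell/C}$ are $o(\delta)$. The left sides telescope, and their end terms are controlled by (17) together with
$$
\begin{gathered}
1-M_1(\mathtt y_z)\le H(\mathtt X_z^{\boxtimes r})\le rH(\mathtt x_z),\\
H(\mathtt c)-\ell M_1(\mathtt Y_{z+m})\le H(\hat{\mathtt u}_z)\le H(\mathtt u_z)\le H(\mathtt c).
\end{gathered}\tag{21}
$$
The two sums are therefore $1+o(\delta)$ and $H(\mathtt c)+o(\delta)$.

The entropies of the right sides are $\frac rw\langle\mathtt x_z-\mathtt x_{z-w},\tilde{\mathtt y}_z\rangle$ and $\frac\ell w\langle\tilde{\mathtt u}_z,\mathtt y_{z+m}-\mathtt y_{z+m+w}\rangle$. By (17), the terms containing $\mathtt x_{z-w}$ or $\mathtt y_{z+m+w}$ contribute $o(\delta)$. Removing the tildes changes each pairing by at most an increment of $H(\mathtt y_z)$ or $H(\mathtt u_z)$, so it changes the sums by at most $r/w$ and $\ell/w$. Uniformly in $N$, we obtain
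$$
\frac rw\sum_I\langle\mathtt x_z,\mathtt y_z\rangle=1+o(\delta),\qquad\frac rw\sum_I\langle\mathtt u_z,\mathtt y_{z+m}\rangle=1-\delta+o(\delta).
$$
Subtraction yields
$$
\delta=\frac{m\ell}wD_n+f_n+o(\delta),\tag{22}
$$
where
$$
D_n=\frac r{m\ell}\sum_I\langle\mathtt x_z,\mathtt y_z-\mathtt y_{z+m}\rangle,\qquad f_n=\frac rw\sum_I\langle\mathtt x_z-\mathtt u_z,\mathtt y_{z+m}\rangle.
$$
Telescoping shows that $0\le D_n\le r/\ell$, so $f_n\to0$. The terms of $f_n$ are nonpositive for $z<0$, zero for $0\le z<N$, and nonnegative for $z\ge N$.

**4) Choice of $N$.** We show that *if $m>vw$, then $N-z_*$ is not bounded above as $N$ varies.* Suppose that $N-z_*\le J$ for all $N$. Translate position $N$ to the origin and take a subsequential limit $\mathtt b$ as $N\to\infty$. This profile equals $\mathtt c$ on $z\ge0$ and satisfies $(T\mathtt b)_{z+m}\preceq\mathtt b_z$ everywhere. By induction, $\mathtt x^{(t)}_{z+mt}\preceq\mathtt b_z$. At time $t$ the check outputs therefore have $Z\le1/2$ at all positions $z<mt-J$.

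If the check outputs have $Z\le\zeta\le1/2$ on $z<z_0$, then one iteration later both variable and check outputs have $Z\le r\zeta^{\ell-1}\le\zeta/2$ on $z<z_0-w$. Hence $H(\mathtt x_z^{(t+j)})\le2^{-j}$ for $z<mt-J-jw$. This gives $v\ge m/w$, a contradiction.

Similarly, *if $m<vw$, then $z_*$ is unbounded as $N$ varies.* Suppose that $z_*\le J$ for all $N$, and take a subsequential limit $\mathtt b$ without translating. It equals $\Delta_\infty$ on $z<0$, satisfies $\mathtt b_z=(T\mathtt b)_{z+m}$ on $z\ge0$, and has $\mathtt b_J\ne\Delta_\infty$. By induction, $\mathtt x^{(t)}_{z+mt}\succeq\mathtt b_z$. This gives $v\le m/w$, again a contradiction.

In the first case we choose $N$ with $N-z_*>w$, so that $\mathtt x_z\preceq\mathtt u_z$ on $I$ and $f_n\le0$. In the second we choose $N$ with $z_*>w$, so that $\mathtt x_z\succeq\mathtt u_z$ on $I$ and $f_n\ge0$.

**5) Passage to the limit.** Suppose that one of these two cases holds for all large $n$. Evaluate the profiles at $z=z_*+\lfloor\xi w/\ell\rfloor$. By Helly's theorem applied to each moment, a subsequence converges at every $\xi$ to monotone families $\mathtt x(\xi),\mathtt u(\xi),\mathtt y(\xi)$. Define $a_k$ and $y_k$ as in section II-C.

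We have
$$
M_k(\mathtt y_z)=\Big(1-\frac1w\sum_{i=0}^{w-1}\big(1-M_k(\mathtt x_{z-i})\big)\Big)^{r-1}.
$$
Since $1-M_k\le H/\gamma_k$, estimate (17) allows dominated convergence, which gives $y_k(\xi)=\exp(-\int_{-\infty}^\xi a_k)$. This is the second equation in (6). Each $y_k$ is positive and continuous. By monotonicity the convergence to $y_k$ is locally uniform, so $\mathtt y_{z+m}\to\mathtt y(\xi)$ as well.

By (17), both $\mathtt Y_{z+m}$ and $\mathtt y_{z+m+w}$ tend to $\Delta_0$. In particular $\hat{\mathtt u}_z\to\mathtt u(\xi)$. Also $\tilde{\mathtt u}_z\to\mathtt u(\xi)$ outside the countable set of discontinuities of $\mathtt u$. Summing (20) over a bounded range of $\xi$ gives
$$
\mathtt u(\xi_2)-\mathtt u(\xi_1)=\int_{\xi_1}^{\xi_2}(\mathtt u-\mathtt u\circledast\mathtt y)\,d\xi.
$$
Thus $\mathtt u$ is continuous and satisfies the first equation in (6).

The terms of $f_n$ have one sign and $f_n\to0$. By Fatou's lemma, $\langle\mathtt x-\mathtt u,\mathtt y\rangle=0$ almost everywhere. The densities $\mathtt x$ and $\mathtt u$ are ordered and every $y_k$ is positive, so $\mathtt x=\mathtt u$ almost everywhere. Monotonicity of $\mathtt x$ and continuity of $\mathtt u$ extend this to every $\xi$. The boundary conditions follow from (17), (21) and the formula for $y_k$. The form $\mathtt c_*\circledast\mathtt e$ follows from (3) by compactness. Hence $(\mathtt x,\mathtt y)$ is a limit profile.

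Next we show that $D_n$ tends to its friction $D$. Write
$$
D_n=\frac r\ell\sum_k\gamma_k\sum_{z\in I}\big(1-M_k(\mathtt x_z)\big)\,\omega_{k,z},\qquad\omega_{k,z}=\frac{M_k(\mathtt y_z)-M_k(\mathtt y_{z+m})}m.
$$
For each $k$ the weights $\omega_{k,z}$ are nonnegative and sum to at most one. The weight of a range $[\xi_1,\xi_2)$ tends to $y_k(\xi_1)-y_k(\xi_2)$, so the weights converge weakly to the probability measure $-y_k'\,d\xi$. The integrands lie in $[0,1]$ and converge locally uniformly to $ha_k$. Dominated convergence in $k$ gives $D_n\to D$.

**6) Conclusion.** Pass to a subsequence along which $\ell v/\delta\to\kappa_0\in[0,\infty]$. If $\kappa>\kappa_0$, then eventually $m>vw$. Dividing (22) by $\delta$ gives $\kappa D\ge1$ for some limit profile. If $0<\kappa<\kappa_0$, then eventually $m<vw$, and we get $\kappa D\le1$ for some limit profile. Letting $\kappa\to\kappa_0$ proves the proposition. ∎

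## V. Applications

### A. Finite parameters

Theorem 1 allows the channel to vary along the sequence, which makes the comparison uniform over channels.

**Corollary 5.** *Fix $h\in(0,1)$ and $\varepsilon>0$. There is a number $A$ with the following property. Suppose that $\delta=1-rh/\ell\in(0,1/A]$, $\ell\ge A\ln(1/\delta)$ and $w\ge A\ell/\delta$. Then $|\ell v/\delta-2|\le\varepsilon$ on the BEC of entropy $h$, and every BMS channel $\mathtt c$ of entropy $h$ satisfies*
$$
v\ge\Big(2+10^{-6}\big(\sigma(\mathtt c)/h\big)^5-\varepsilon\Big)\frac\delta\ell.
$$

*Proof.* Otherwise there are counterexamples with $A\to\infty$. By compactness, a subsequence of them is capacity-approaching. Since $\sigma$ is continuous, this contradicts Theorem 1. ∎

In this regime the wave needs at most $(1+o(1))\,\ell/(2\delta)$ iterations per window on any channel of the given capacity, and it needs that many on the BEC. The worst-case velocity of a universal code can therefore be found, to leading order, from the scalar erasure recursion.

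### B. Small degrees and open questions

The theorems do not cover fixed degrees. As an illustration only, take the $(3,6)$ ensemble on the BEC($\epsilon$) and measure the gap from its MAP threshold, so that $\delta=2(0.4881-\epsilon)$. At $\epsilon=0.475$ and $0.485$ the expression $2\delta/\ell$ equals $0.0175$ and $0.0041$. The empirical velocities reported in [5] are $0.0200$ and $0.0047$.

We have not proved that $\ell v/\delta$ converges when $\mathtt c_*$ is not an erasure channel. By Proposition 3, this would follow from uniqueness of the limit profile up to translation. We also leave open whether the BEC remains the slowest channel when the degrees grow and the gap to capacity stays at an arbitrary fixed value.
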